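# EDGES AND THE WORST-CASE ANGLE OF THE AFFINE-SCALING DIRECTIONS AT FEASIBLE POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lara, Gonzaga and Tunçel showed that the worst-case angle between the affine-scaling directions and the objective vector, taken over all positive scalings, is determined by the circuits of the constraint matrix. The algorithm, however, only uses scalings that are feasible points. We show that for these scalings the edges of the feasible region take the place of the circuits. If there are $n$ variables and the objective is constant on no edge, then the worst-case cosine is within a factor $1+\sqrt{(n-2)/8}$ of the smallest cosine of an improving edge. This factor is asymptotically optimal, including its leading constant. We also prove, with no nondegeneracy assumption, that the scaled projection matrix at every strictly feasible point is within a factor $O(n\log n)$ of a nonnegative combination of outer products of edge directions. A factor of order $n$ is necessary.

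**Keywords:** Affine-scaling direction, linear programming, edge directions, circuits, Dikin ellipsoid

**AMS Subject Classification:** 90C05, 90C51, 52B11

# 1 Introduction

We work with the pair of linear programming problems

$$(P)\quad \min\{c^Tx : Ax=b,\ x\ge 0\},\qquad (D)\quad \max\{b^Ty : A^Ty+s=c,\ s\ge0\},$$

where $A\in\mathbb R^{m\times n}$ has rank $m<n$, and $n\ge2$. Let $S$ be the null space of $A$, let $\mathcal F$ be the feasible region of $(P)$, and let $\mathcal F_{++}$ be the set of its strictly positive points. Throughout, $\mathcal F_{++}\neq\emptyset$ and $c\notin S^\perp$. The region may be unbounded or degenerate. We write $e$ for the vector of ones, $D$ and $X$ for the diagonal matrices of $d$ and $x$, and $P_{A}$ for the orthogonal projection onto the null space of $A$.

For a scaling $d>0$, put

$$H(d):=DP_{AD}D,\qquad u(d):=H(d)c .$$

Dikin's affine-scaling algorithm [6] moves from $x\in\mathcal F_{++}$ along $-u(x)$. Call $c^Tw/\|w\|$ the *slope* of a direction $w$. It equals $\|c\|$ times the cosine of the angle between $w$ and $c$. Tseng and Luo [15] proved that

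$$\tau_{A,c}:=\inf_{d>0}\frac{c^Tu(d)}{\|u(d)\|}$$

is positive, which bounds the distance travelled by the iterates. Lara, Gonzaga and Tunçel [10] identified $\tau_{A,c}$ as the smallest positive slope of a *circuit*, that is, of a nonzero vector of $S$ with minimal support.

This constant does not involve $b$. The circuits comprise the edge directions for all right-hand sides at once, and many of them may be unrelated to the region at hand. The constant that the algorithm experiences is

$$\tau_F:=\inf_{x\in\mathcal F_{++}}\frac{c^Tu(x)}{\|u(x)\|}.$$

We ask whether the circuits that are not edge directions of $\mathcal F$ matter for $\tau_F$. They do occur in the circuit expansion of $u(x)$, so the answer cannot be read off from [10].

Let $\mathcal E$ be the set of unit vectors, of both signs, parallel to a bounded or unbounded edge of $\mathcal F$. Set

$$\tau_E:=\min\{c^Tw: w\in\mathcal E,\ c^Tw>0\},\qquad K_n:=1+\sqrt{(n-2)/8}.$$

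An edge is *level* if the objective is constant on it. There are no level edges when $c$ avoids finitely many hyperplanes. Our first main result is that, in the absence of level edges,

$$\tau_E/K_n\ \le\ \tau_F\ \le\ \tau_E .$$

For $n\ge 12$, the factor $K_n$ cannot be replaced by any number below $\sqrt{(n-3)/8}$. The hypothesis on level edges cannot be dropped. In contrast, $\tau_F/\tau_{A,c}$ is unbounded already for $n=4$.

Our second main result does not involve the objective. For every $x\in\mathcal F_{++}$ there are weights $\mu_w\geq0$ with

$$H(x)\ \preceq\ \sum_{w\in\mathcal E}\mu_w\,ww^T\ \preceq\ O(n\log n)\,H(x).$$

The factor is optimal up to the logarithm.

Condition measures for scaled projections have largely been functions of $S$, such as $\bar\chi(A)$ [16] and the circuit imbalances [5, 8]. Three earlier lines of work involve edges and come closest to ours.

- Megiddo and Shub [11] showed that $u(x)$ aligns with a non-level edge as $x$ approaches a point in its relative interior. This gives $\tau_F\le\tau_E$.
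- Allamigeon, Dadush, Loho, Natura and Végh [1] bound the iterations of a path-following method in terms of shadow simplex paths. Their analysis concerns a neighbourhood of the central path.
- Izmestiev's matrix [9] expresses the covariance of the vertices of a polytope, weighted by the Wachspress coordinates of $x$, as a nonnegative combination of edge outer products; see Winter [17, Section 3]. That covariance is not uniformly comparable with $H(x)$. On the segment $[0,1]$ it has order $x$ as $x\to0$, whereas $H(x)$ has order $x^2$.

We know of no earlier lower bound on $\tau_F$ in terms of edges alone.

Section 2 recalls the facts we need. Section 3 proves an exchange inequality for polyhedra. Section 4 derives the angle bound (Theorem 4.2) and its sharpness (Theorem 4.3). Section 5 treats the matrix $H(x)$ (Theorem 5.1). Section 6 considers the limit at a unique optimal solution, where a statement in [10] needs a correction, and the primal-dual direction, whose analysis was left open there.

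# 2 Scaled projections and circuits

The vector $u(d)$ maximizes $c^Tw-\frac12\|D^{-1}w\|^2$ over $S$. It satisfies

$$s(d):=D^{-2}u(d)\in c+S^\perp,\qquad c^Tu(d)=\|D^{-1}u(d)\|^2>0. \tag{1}$$

Moreover, for every $g\in\mathbb R^n$,

$$g^TH(d)g=\max\{(g^Tw)^2: w\in S,\ \|D^{-1}w\|\le1\}. \tag{2}$$

The next theorem is quoted for comparison. Its first part is the matrix form of [10, equation (15)], a regrouping of Dikin's formula [7].

**Theorem 2.1** *(Lara, Gonzaga and Tunçel [10]) For every $d>0$, the matrix $H(d)$ is a nonnegative combination of matrices $ww^T$ with $w$ a circuit. The constant $\tau_{A,c}$ is the smallest positive slope of a circuit.*

**Lemma 2.1** *(Megiddo and Shub [11]) Let $0<d^k\to\bar d$. Suppose that the vectors of $S$ supported in the support of $\bar d$ form a line, spanned by a unit vector $w$ with $c^Tw>0$. Then $u(d^k)/\|u(d^k)\|\to w$.*

**Proof.** Since $\|D^{-1}u(d)\|\le\|Dc\|$, the sequence $u(d^k)$ is bounded and tends to zero outside the support of $\bar d$. By (2), $c^Tu(d^k)\ge(c^Tw)^2/\|D_k^{-1}w\|^2$, which stays away from zero. Hence every limit point of $u(d^k)$ is a positive multiple of $w$. □

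# 3 An exchange inequality

Let $h(\ell):=\sup\{\ell^Tz:z\in\mathcal F\}$. The following lemma is a supermodularity statement in the sense of Topkis [14]. The idea of reading such properties from edge directions is familiar from demand theory [2].

**Lemma 3.1** *Suppose that $(p^Tw)(q^Tw)\ge0$ for all $w\in\mathcal E$, and that $h(\ell)$ and $h(\ell+p+q)$ are finite. Then*

$$h(\ell+p)+h(\ell+q)\le h(\ell)+h(\ell+p+q).$$

**Proof.** Put $\ell(\alpha,\beta):=\ell+\alpha p+\beta q$. A functional is bounded above on $\mathcal F$ exactly when it is nonpositive on the direction $r\ge0$ of every unbounded edge. The numbers $p^Tr$ and $q^Tr$ do not have opposite signs. So, for $(\alpha,\beta)\in[0,1]^2$, the value $\ell(\alpha,\beta)^Tr$ lies between $\ell^Tr$ and $(\ell+p+q)^Tr$. Thus $h$ is finite on the whole square.

Since $h$ is continuous on its domain, we may subtract from $\ell$ a small generic positive vector. All optimal faces over the square are then bounded. By genericity, each set

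$$L_w:=\{(\alpha,\beta):\ell(\alpha,\beta)^Tw=0\},\qquad w\in\mathcal E,$$

is empty or is a line other than $\beta=0$ and $\beta=1$, and nonparallel vectors $w$ give different lines.

For all but finitely many $\alpha$, the segment $\{\alpha\}\times[0,1]$ therefore meets these lines one at a time, in finitely many interior points. At these points the optimal face is a vertex or an edge. Elsewhere it is a vertex $z(\alpha,\beta)$.

As $\beta$ increases, this vertex moves along edges. Each move $z\to z'$ has $q^T(z'-z)>0$, and hence $p^T(z'-z)\ge0$. Consequently $p^Tz(\alpha,0)\le p^Tz(\alpha,1)$. The two sides are the derivatives in $\alpha$ of $h(\ell(\alpha,0))$ and $h(\ell(\alpha,1))$. Integration over $[0,1]$ gives the claim. □

Call a seminorm $\nu$ on $S$ *admissible* if $\nu(w)\le|c^Tw|$ for all $w\in\mathcal E$. If there are no level edges, then $\tau_E\|\cdot\|$ is admissible. Absolute values of vectors are taken componentwise.

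**Theorem 3.1** *Let $\nu$ be admissible. For all $y,z\in\mathcal F$ and $s\in c+S^\perp$,*

$$\nu(y-z)\le|s|^T(y+z).$$

**Proof.** By the Hahn–Banach theorem there is a vector $g$ with $g^T(y-z)=\nu(y-z)$ and $|g^Tw|\le\nu(w)$ on $S$. Put $p:=s+g$, $q:=s-g$ and $\ell:=-|s|-s$. For $w\in\mathcal E$,

$$(p^Tw)(q^Tw)=(c^Tw)^2-(g^Tw)^2\ge0 .$$

Both $\ell$ and $\ell+p+q=s-|s|$ are nonpositive vectors, so $h\le0$ at both. Lemma 3.1 yields

$$(g-|s|)^Ty+(-g-|s|)^Tz\le h(\ell+p)+h(\ell+q)\le0. \qquad\square$$

By linear programming duality, $\min\{|s|^Tx:s\in c+S^\perp\}=\max\{c^Tw:w\in S,\ |w|\le x\}$. The theorem thus says that $y$ and $z$ can be exchanged for two feasible points with the same sum whose objective values differ by at least $\nu(y-z)$. Murota [12] similarly derives a multiple exchange property for valuated matroids from submodularity of the conjugate function.

**Corollary 3.1** *Let $\nu$ be admissible, $x\in\mathcal F_{++}$, $d>0$ and $w\in S$. Then*

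$$\nu(w)\le\|X^{-1}d\|_\infty\,\|D^{-1}x\|\;\|D^{-1}w\|\,\sqrt{c^Tu(d)} .$$

**Proof.** For $w\ne0$, apply Theorem 3.1 to the points $x\pm w/\|X^{-1}w\|_\infty$ and to $s(d)$. This gives $\nu(w)\le\|X^{-1}w\|_\infty\,x^T|s(d)|$. The first factor is at most $\|X^{-1}d\|_\infty\|D^{-1}w\|$. By (1), the second is at most $\|D^{-1}x\|\sqrt{c^Tu(d)}$. □

# 4 The worst-case angle at feasible points

## 4.1 Bounds in terms of edges

By Theorem 2.1, $u(d)$ is a sum of circuits with no cancellation in the objective. At feasible points one can use edges instead, with a bounded amount of cancellation. The next theorem allows level edges.

**Theorem 4.1** *For every $x\in\mathcal F_{++}$ and every admissible $\nu$, we have $\nu(u(x))\le K_n\,c^Tu(x)$. In particular, there are $\lambda_w\ge0$ with*

$$u(x)=\sum_{w\in\mathcal E}\lambda_ww,\qquad \sum_{w\in\mathcal E}\lambda_w|c^Tw|\le K_n\,c^Tu(x).$$

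**Proof.** Let $u:=u(x)$ and $v:=X^{-1}u=Xs(x)$, so that $c^Tu=\|v\|^2$. Take $\alpha,\beta>0$ with $-\beta\le v_i\le\alpha$ for all $i$. The points $y:=x+u/\beta$ and $z:=x-u/\alpha$ are feasible. Theorem 3.1, with $s=s(x)$, gives

$$\nu(u)\le\frac1{\alpha+\beta}\sum_i|v_i|\big(2\alpha\beta+(\alpha-\beta)v_i\big).$$

Subtracting $\|v\|^2$, we obtain

$$\nu(u)-\|v\|^2\le\frac{2}{\alpha+\beta}\Big(\beta\sum_{v_i>0}v_i(\alpha-v_i)+\alpha\sum_{v_i<0}|v_i|(\beta-|v_i|)\Big).$$

If $v\ge0$, let $\beta\downarrow0$, and if $v\le0$, let $\alpha\downarrow0$. In both cases $\nu(u)\le\|v\|^2$.

Otherwise take $\alpha=\max_iv_i$ and $\beta=-\min_iv_i$. Two indices attaining these values contribute nothing. Let $I$ consist of the other $n-2$ indices. Then

$$\nu(u)-\|v\|^2\le\frac{2\alpha\beta}{\alpha+\beta}\|v_I\|_1\le\sqrt{\frac{n-2}{2}}\,\sqrt{\alpha^2+\beta^2}\,\|v_I\|\le\sqrt{\frac{n-2}8}\,\|v\|^2,$$

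because $\|v\|^2=\alpha^2+\beta^2+\|v_I\|^2$.

For the last assertion, note that $\mathcal E=-\mathcal E$ spans $S$. Hence

$$\nu(t):=\min\Big\{\sum_w\lambda_w|c^Tw|:\ \sum_w\lambda_ww=t,\ \lambda\ge0\Big\}$$

is an admissible seminorm on $S$. □

**Theorem 4.2** *We always have $\tau_{A,c}\le\tau_F\le\tau_E$. If $\mathcal F$ has no level edge, then $\tau_F\ge\tau_E/K_n$.*

**Proof.** The first inequality holds by definition. For the second, let $x\in\mathcal F_{++}$ tend to a relative interior point of an edge of slope $\tau_E$, and apply Lemma 2.1. The third is Theorem 4.1 with $\nu=\tau_E\|\cdot\|$. □

Suppose, for instance, that there are no level edges and that $(P)$ has a finite optimal value $v^*$. Then every run of the algorithm, with any step sizes that preserve strict feasibility, satisfies

$$\sum_k\|x^{k+1}-x^k\|\le K_n\,(c^Tx^0-v^*)/\tau_E .$$

## 4.2 Sharpness

**Example 4.1** (The circuit bound can be arbitrarily weaker.) For $0<\epsilon\le1$, let

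$$A=\begin{pmatrix}1&1+\epsilon&-1&0\\0&0&0&1\end{pmatrix},\qquad b=(0,1)^T,\qquad c=(1,1,0,0)^T.$$

The edge directions are $(1,0,1,0)$ and $(0,1,1+\epsilon,0)$. So $\tau_E\ge1/\sqrt5$, and $\tau_F>1/4$ by Theorem 4.2. The circuit $(1+\epsilon,-1,0,0)$ shows that $\tau_{A,c}<\epsilon$.

**Example 4.2** (Level edges cannot be ignored.) Let $A=(\epsilon,1,-1)$, $b=0$ and $c=(0,1,0)^T$. The edge in direction $(1,0,\epsilon)$ is level, and the other edge gives $\tau_E=1/\sqrt2$. At $x=(1/\epsilon,1,2)$ we find $u(x)=\frac16(-1/\epsilon,5,4)$. Hence $\tau_F\le5\epsilon$.

**Example 4.3** Let $k\ge9$ and $\rho:=\sqrt{k/2}>2$. Define

$$\mathcal K:=\{z\in\mathbb R^{k+2}_+:(\rho^2+\rho)z_1+(\rho^2-\rho)z_2=z_3+\dots+z_{k+2}\},$$

$$c:=(1,-1,1/\rho,\dots,1/\rho)^T,\qquad g:=(\rho+2,\,2-\rho,\,0,\dots,0)^T .$$

Both $e$ and $c$ satisfy the defining equation, so $u(e)=c$. Also $\|c\|^2=4$ and $g^Tc=2\rho$.

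With $e_j$ denoting the unit vectors, the edges of $\mathcal K$ are the rays spanned by $e_1+(\rho^2+\rho)e_j$ and $e_2+(\rho^2-\rho)e_j$ for $j\ge3$. On these vectors $c$ takes the values $\rho+2$ and $\rho-2$. Therefore

$$|g^Tr|=c^Tr>0\ \text{ for every such vector } r,\qquad \frac{g^Tu(e)}{c^Tu(e)}=\frac\rho2=\sqrt{k/8}. \tag{3}$$

So the constant in Theorem 4.1 is within $1$ of the best possible. We now transfer this to the Euclidean angle.

**Theorem 4.3** *Let $n\ge12$. Over instances with $n$ variables, two equations, an optimal solution and no level edge, the supremum of $\tau_E/\tau_F$ is at least $\sqrt{(n-3)/8}$.*

**Proof.** Take $k=n-3$ in Example 4.3. Add a nonnegative variable $z_0=T(L+g^Tz)$ of cost zero, where $T,L>0$. In the coordinates $z$, the new region is $\mathcal K\cap\{g^Tz\ge-L\}$, and a direction $w$ has length $(\|w\|^2+T^2(g^Tw)^2)^{1/2}$.

The edge directions are the vectors $r$ of (3), together with finitely many directions orthogonal to $g$. The latter do not depend on $T$ or $L$, because $\mathcal K$ is a cone. Replace $c$ by a nearby $c'$ which is positive on each $r$ and orthogonal to none of the new directions. Then $z=0$ is optimal and no edge is level.

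The affine-scaling direction $u_L$ at $z=e$ maximizes

$$c'^Tw-\tfrac12\|w\|^2-\tfrac12(g^Tw)^2/(L+g^Te)^2$$

over the span of $\mathcal K$. It is independent of $T$, and it tends to $c$ as $L\to\infty$ and $c'\to c$. Moreover,

$$T\tau_F\le\frac{c'^Tu_L}{|g^Tu_L|},\qquad \lim_{T\to\infty}T\tau_E=\min_r\frac{c'^Tr}{|g^Tr|}.$$

Let $T\to\infty$, then $L\to\infty$, then $c'\to c$, and use (3). □

# 5 An edge form of Dikin's formula

The weights in Theorem 4.1 depend on $c$. We now look for one set of weights that serves all objectives, as in the first part of Theorem 2.1. Two lemmas are needed. The first is an application of the Cramér–Rao inequality. We write $\|\cdot\|_F$ for the Frobenius norm.

**Lemma 5.1** *For every matrix $G$ with $n$ columns, there is $\bar w\in S$ with $\|\bar w\|_\infty\le1$ and $\|G\bar w\|^2\ge\|GP_A\|_F^2/10$.*

**Proof.** Let $w$ be random in $S\cap[-1,1]^n$, with density $\exp(-V)$ proportional to $\prod_i(1-w_i^2)^2$. For a unit vector $a\in S$,

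$$\partial_a^2V=\sum_ia_i^2\psi(w_i),\qquad\psi(t):=\frac{4(1+t^2)}{(1-t^2)^2}.$$

If $w_i$ vanishes on $S$, then $\psi(w_i)=4$. Otherwise $w_i$ has a density $(1-t^2)^2q(t)$ on $[-1,1]$. Here $q$ is even, and it is log-concave because marginals of log-concave functions are log-concave [13]. So $q$ is nonincreasing in $|t|$, while $\psi$ increases with $|t|$. Chebyshev's integral inequality gives

$$\mathbb E\,\psi(w_i)\le\frac{\int_0^14(1+t^2)\,dt}{\int_0^1(1-t^2)^2\,dt}=10 .$$

The density of $w$ and its gradient vanish on the boundary of its support. Integration by parts therefore gives

$$\mathbb E[(a^Tw)\,\partial_aV]=1,\qquad \mathbb E(\partial_aV)^2=\mathbb E\,\partial_a^2V\le10 .$$

By Cauchy–Schwarz, $\mathbb E(a^Tw)^2\ge1/10$. Thus $\mathbb E\,ww^T\succeq P_A/10$, and $\mathbb E\|Gw\|^2\ge\|GP_A\|_F^2/10$. □

The second lemma is a counterpart of Theorem 3.1 with a matrix in place of $c$. Its proof counts the crossings of normal cones by a random segment, as in probabilistic analyses of the shadow simplex method [3, 4].

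**Lemma 5.2** *Suppose that $e\in\mathcal F$. Let $C$ be a matrix with columns $C_1,\dots,C_n$, and let $|g^Tw|\le\|Cw\|$ for all $w\in\mathcal E$. Then every $\bar w\in S$ with $\|\bar w\|_\infty\le1$ satisfies*

$$g^T\bar w\le44\sqrt{\ln(2n)}\,\sum_i\|C_i\| .$$

**Proof.** We may assume $g^T\bar w>0$. By appending the rows of $\delta I$ to $C$ and letting $\delta\downarrow0$, we may also assume that $C$ has rank $n$. Put

$$\sigma_i:=\|C_i\|,\qquad R:=\sigma^Te,\qquad\lambda:=\sqrt{2\ln(2n)},\qquad T:=\frac{22\lambda R}{g^T\bar w}.$$

It suffices to prove $T\ge1/\sqrt2$.

The polytope $Q:=\{z\in\mathcal F:\sigma^Tz\le2R\}$ contains $e$ and $e\pm\bar w$. Call its intersection with the hyperplane $\sigma^Tz=2R$ the *lid*. Call an edge of $Q$ *old* if it is not contained in the lid. Every old edge is part of an edge of $\mathcal F$.

Let $\eta$ be a centred Gaussian vector with covariance $C^TC$, and put $\Lambda:=\max_i|\eta_i|/\sigma_i$. The standard bound on Gaussian maxima gives $\mathbb E\Lambda\le\lambda$. Consider the objectives

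$$\ell_t:=\eta-8\lambda\sigma+tg,\qquad -T\le t\le T.$$

Almost surely, no $\ell_t$ is orthogonal to two nonparallel edges of $Q$, and $\ell_0,\ell_{\pm T}$ are orthogonal to none. The maximizer $z(t)$ of $\ell_t$ over $Q$ is then a unique vertex, except at finitely many times when it crosses an edge. Each crossing increases $g^Tz(t)$. Let $\Gamma$ be the total increase along old edges. We bound $\mathbb E\Gamma$ from both sides.

*Upper bound.* Identify an edge of $Q$ with the difference $f$ of its endpoints. Let $N_f\subset\mathbb R^n$ be its normal cone, let $\varphi_t$ be the density of $\ell_t$, and set

$$m_f(t):=\frac1{\|f\|}\int_{N_f}\varphi_t ,$$

where the integral is with respect to $(n-1)$-dimensional measure. Up to a null event, $f$ is crossed exactly when some $\ell_t$ lies in $N_f$. By a change of variables, this has probability $|g^Tf|\int_{-T}^Tm_f(t)\,dt$. Hence

$$\mathbb E\Gamma=\int_{-T}^T\sum_{f\text{ old}}m_f(t)(g^Tf)^2\,dt\le\int_{-T}^T\sum_{f}m_f(t)\|Cf\|^2\,dt .$$

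The last sum equals $\mathbb E[\eta^Tz(t)]$. To see this, use the identity $(\ell-\mathbb E\ell_t)\varphi_t(\ell)=-C^TC\,\nabla\varphi_t(\ell)$ and apply the divergence theorem on the normal cone of each vertex. The wall $N_f$ of an edge $f=z'-z$ has outer normal $f/\|f\|$ as seen from the cone of $z$. Its two sides together contribute $m_f(t)(z'-z)^TC^TCf=m_f(t)\|Cf\|^2$.

Since $\eta^Tz\le2\Lambda R$ on $Q$, we conclude that

$$\mathbb E\Gamma\le4T\lambda R. \tag{4}$$

*Lower bound.* With probability at least $1/2$ we have $\Lambda\le2\lambda$. Assume this. Then $\ell_t=tg-a$, where $6\lambda\sigma\le a\le10\lambda\sigma$. Therefore

$$0\le a^Tz\le20\lambda R\ \text{ on }Q,\qquad a^T(z-e)\ge2\lambda R\ \text{ on the lid}.$$

In particular $z(0)$, which minimizes $a^Tz$, is not on the lid. Increase $t$ from $0$ until the maximizer first reaches the lid or until $t=T$. Let $t^+$ be this time and $z^+$ the vertex reached. Only old edges have been crossed.

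If $z^+$ is on the lid, comparison with $e$ gives

$$t^+g^T(z^+-e)\ge a^T(z^+-e)\ge2\lambda R.$$

Otherwise $t^+=T$, and comparison with $e+\bar w$ gives

$$Tg^T(z^+-e)\ge Tg^T\bar w-20\lambda R=2\lambda R .$$

In both cases $g^T(z^+-e)\ge2\lambda R/T$. Decreasing $t$ from $0$ and using $e-\bar w$, we likewise reach along old edges a vertex $z^-$ with $g^T(e-z^-)\ge2\lambda R/T$. So $\Gamma\ge4\lambda R/T$ on this event.

It follows that $\mathbb E\Gamma\ge2\lambda R/T$. Together with (4), this gives $T^2\ge1/2$. □

**Theorem 5.1** *Let $\kappa:=19360\,n\ln(2n)$. For every $x\in\mathcal F_{++}$ there are $\mu_w\ge0$ such that*

$$H(x)\preceq\sum_{w\in\mathcal E}\mu_w\,ww^T\preceq\kappa\,H(x).$$

*For $n\ge11$, this statement is false with any $\kappa<(n-2)/8$, even when $m=1$.*

**Proof.** Replacing $A$ by $AX$, we may assume that $x=e$ and $H(x)=P_A$. Suppose that the finitely generated cone spanned by the matrices $ww^T$, $w\in\mathcal E$, misses the compact convex set $\{M:P_A\preceq M\preceq\kappa P_A\}$. Separation gives a symmetric matrix $Z=P_AZP_A$ such that $w^TZw\ge0$ on $\mathcal E$ and $\operatorname{tr}(ZM)<0$ on that set.

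Write $Z=C^2-G^2$ with $C,G\succeq0$ and $CG=0$. Then $\|Gw\|\le\|Cw\|$ on $\mathcal E$. Take $M=P_A+(\kappa-1)\Pi$, where $\Pi$ projects onto the range of $C$. We obtain

$$\kappa\|C\|_F^2<\|G\|_F^2. \tag{5}$$

Let $\bar w$ be given by Lemma 5.1, and put $g:=G^2\bar w/\|G\bar w\|$. Then $g^T\bar w=\|G\bar w\|$, and $|g^Tw|\le\|Gw\|\le\|Cw\|$ on $\mathcal E$. Lemma 5.2 gives

$$\|G\|_F^2\le10\,(g^T\bar w)^2\le10\cdot44^2\ln(2n)\Big(\sum_i\|C_i\|\Big)^2\le\kappa\|C\|_F^2 ,$$

which contradicts (5).

For the second claim, take Example 4.3 with $k=n-2$ and $x=e$. By (3), every combination $M$ of edge outer products has $g^TMg=c^TMc$. If $P_A\preceq M\preceq\kappa P_A$, then

$$\rho^2=\frac{(g^Tc)^2}{\|c\|^2}\le g^TP_Ag\le g^TMg=c^TMc\le4\kappa .$$

Hence $\kappa\ge(n-2)/8$. □

# 6 The limit at the optimum and the primal-dual direction

## 6.1 Approaching a unique optimal solution

Let $[B,N]$ be the optimal partition. Theorem 5.3 of [10] states a lower bound on the limiting slope of $u(d^k)$ for all positive sequences with $d^k_B\to\bar d_B>0$ and $d^k_N\to0$. It does not hold in this generality.

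In Example 4.1 we have $B=\{4\}$. In the notation of [10], as $\epsilon\to0$ we have $\sigma_{A,c}\to1$, $\min w_N^+=1/\sqrt2$ and $\bar\chi(A)\to\sqrt3$. So the stated bound tends to $1/\sqrt8$. Now take $d^k=(1/k,1/k,1/k^2,1)$. The vector $u(d^k)$ is a positive multiple of $u(1,1,1/k,1)$. By Lemma 2.1, its direction tends to that of $(1+\epsilon,-1,0,0)$, whose slope is below $\epsilon$.

These scalings are infeasible. For feasible ones and a unique optimum, only the edges at the optimum matter, and level edges elsewhere do no harm.

**Theorem 6.1** *Suppose that $(P)$ has a unique optimal solution $x^*$. Let $\tau_*$ be the smallest slope of an edge leaving $x^*$. Then*

$$\frac{\tau_*}{K_n}\le\liminf_{\mathcal F_{++}\ni x\to x^*}\frac{c^Tu(x)}{\|u(x)\|}\le\tau_* .$$

**Proof.** For the upper bound, apply Lemma 2.1 at relative interior points of a minimizing edge, taken arbitrarily close to $x^*$.

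Since $x^*$ is a vertex with support $B$, the map $w\mapsto w_N$ is injective on $S$. We use it to identify $S$ with its image. The cone $\mathcal F':=\{w_N:w\in S,\ w_N\ge0\}$ is a region in standard form with at most $n$ variables. It contains $x_N$, and its edges correspond to the edges of $\mathcal F$ at $x^*$.

Define the symmetric matrix $H'$ by

$$g^TH'g=\max\{(g^Tw)^2:w\in S,\ \|X_N^{-1}w_N\|\le1\}.$$

Then $H'c$ is the affine-scaling direction of $\mathcal F'$ at $x_N$. Let $\|g\|=\tau_*$. The seminorm $w\mapsto|g^Tw|$ is admissible for $\mathcal F'$. Theorem 4.1 and Corollary 3.1, the latter with $d=x_N$, give

$$g^TH'c\le K_n\,c^TH'c,\qquad g^TH'g\le n\,c^TH'c .$$

As $x\to x^*$, we have $\|X_B^{-1}w_B\|=O(\|w_N\|)=o(\|X_N^{-1}w_N\|)$ uniformly on $S$. By (2), $0\preceq H'-H(x)\preceq o(1)H'$. Cauchy–Schwarz then gives $|g^T(H'-H(x))c|\le o(1)\,c^TH'c$. So $g^Tu(x)\le(K_n+o(1))\,c^Tu(x)$, uniformly in $g$. Maximizing over $g$ proves the lower bound. □

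## 6.2 The primal-dual direction

Let $x$ and $s$ be strictly feasible for $(P)$ and $(D)$. The primal-dual affine-scaling direction is defined by $\Delta x\in S$, $\Delta s\in S^\perp$ and $s_i\Delta x_i+x_i\Delta s_i=-x_is_i$ for all $i$. Thus $\Delta x=-u(d)$ with $d_i=\sqrt{x_i/s_i}$.

**Theorem 6.2** *Suppose that $\mathcal F$ has no level edge and that $x_is_i\ge\gamma\,x^Ts/n$ for all $i$, where $\gamma>0$. Then*

$$-c^T\Delta x\ \ge\ \tau_E\sqrt{\gamma/n}\;\|\Delta x\| .$$

**Proof.** We have $\|X^{-1}d\|_\infty^2\|D^{-1}x\|^2=x^Ts/\min_ix_is_i\le n/\gamma$. Apply Corollary 3.1 with $w=u(d)$ and $\nu=\tau_E\|\cdot\|$, and use (1). □

Some centrality is necessary here. Take

$$A=\begin{pmatrix}-1&-1&1&0\\-1&-1-\epsilon&0&1\end{pmatrix},\qquad b=(1,2)^T,\qquad c=(0,0,1,1)^T .$$

The edge directions are $(1,0,1,1)$ and $(0,1,1,1+\epsilon)$, and both have slope above $1$. Let $x=(1,1,3,4+\epsilon)$ and $s=(2\delta,(2+\epsilon)\delta,1-\delta,1-\delta)$. As $\delta\downarrow0$, the vector $-\Delta x$ tends to the maximizer of $c^Tw-\frac12(w_3^2/x_3+w_4^2/x_4)$ over $S$. This maximizer has $w_3=3$, $w_4=4+\epsilon$ and $w_2=(1+\epsilon)/\epsilon$, so its slope is at most $7\epsilon$.

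We do not know whether the logarithm in Theorem 5.1 can be removed.

# Appendix

The dual slacks form the region $\{s\ge0:s\in c+S^\perp\}$. Solving $(D)$ amounts to minimizing $\bar x^Ts$ over it, for any $\bar x$ with $A\bar x=b$. If this region has a strictly positive point and $b\ne0$, all the theorems above apply to the dual directions. One replaces $S$ by $S^\perp$, $c$ by $\bar x$, and $\mathcal E$ by the edge directions of the dual region, in both hypotheses and conclusions.

# References

[1] X. Allamigeon, D. Dadush, G. Loho, B. Natura and L. A. Végh, Interior point methods are not worse than Simplex, arXiv:2206.08810.

[2] E. Baldwin and P. Klemperer, Understanding preferences: "demand types", and the existence of equilibrium with indivisibilities, *Econometrica* 87 (2019) 867–932.

[3] K. H. Borgwardt, *The Simplex Method: A Probabilistic Analysis*, Springer, 1987.

[4] D. Dadush and N. Hähnle, On the shadow simplex method for curved polyhedra, *Discrete Comput. Geom.* 56 (2016) 882–909.

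[5] D. Dadush, S. Huiberts, B. Natura and L. A. Végh, A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix, arXiv:1912.06252.

[6] I. I. Dikin, Iterative solution of problems of linear and quadratic programming, *Dokl. Akad. Nauk SSSR* 174 (1967) 747–748.

[7] I. I. Dikin, On the speed of an iterative process, *Upravlyaemye Sistemi* 12 (1974) 54–60.

[8] F. Ekbatani, B. Natura and L. A. Végh, Circuit imbalance measures and linear programming, arXiv:2108.03616.

[9] I. Izmestiev, The Colin de Verdière number and graphs of polytopes, *Israel J. Math.* 178 (2010) 427–444.

[10] H. J. Lara, C. C. Gonzaga and L. Tunçel, On the limiting properties of the affine-scaling directions, manuscript, August 2003, revised June 2004.

[11] N. Megiddo and M. Shub, Boundary behavior of interior point algorithms in linear programming, *Math. Oper. Res.* 14 (1989) 97–146.

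[12] K. Murota, Multiple exchange property for M$^\natural$-concave functions and valuated matroids, arXiv:1608.07021.

[13] A. Prékopa, On logarithmic concave measures and functions, *Acta Sci. Math. (Szeged)* 34 (1973) 335–343.

[14] D. M. Topkis, Minimizing a submodular function on a lattice, *Operations Research* 26 (1978) 305–321.

[15] P. Tseng and Z.-Q. Luo, On the convergence of the affine-scaling algorithm, *Math. Prog.* 56 (1992) 301–319.

[16] S. A. Vavasis and Y. Ye, A primal-dual interior point method whose running time depends only on the constraint matrix, *Math. Prog.* 74 (1996) 79–120.

[17] M. Winter, Rigidity, tensegrity and reconstruction of polytopes under metric constraints, arXiv:2302.14194.
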